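\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\mm}{\mathfrak m}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\OO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ball}{\mathsf B}
\newcommand{\RCD}{\mathrm{RCD}}
\newcommand{\dd}{\mathrm d}

\title{Brownian Filtrations on Singular Spaces\\ with Lower Ricci Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brownian motion on a Riemannian manifold is a non-anticipating function of a Euclidean Brownian motion. On a singular space this can fail, as Tsirelson showed for three half-lines glued at a point. We ask whether a lower bound on the Ricci curvature rules out such behaviour, and we prove that it does. On every $\RCD(K,N)$ space of essential dimension $d$, with $N<\infty$, and from every starting point, Brownian motion generates the same filtration as a Brownian motion in $\R^d$. Collapsed spaces and spaces with boundary are included. The proof writes the process in ambient coordinates, with drift given by the generator and covariance given by the carr\'e-du-champ. We show that this equation has pathwise uniqueness until the rank of the carr\'e-du-champ drops. A coupling argument crosses the set where the rank drops, and a Baire argument produces an exact generator. As an application, we extend Tsirelson's theorem on triple points of harmonic measure to all $\RCD(K,N)$ spaces.
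\end{abstract}

\section{Introduction}

A stochastic differential equation (SDE) describes the law of a diffusion, and it also builds the trajectories out of white noise. On a closed $d$-dimensional Riemannian manifold, the rolling construction of Eells, Elworthy and Malliavin turns a Brownian motion $W$ in $\R^d$ into a Brownian motion $Z$ on the manifold. It can be inverted \cite{Hsu}, so that, up to null sets,
\begin{equation}\label{eq:goal}
\sigma(Z_s:s\le t)=\sigma(W_s:s\le t)\qquad\text{for all }t\ge0 .
\end{equation}
A filtration generated by a Euclidean Brownian motion is called \emph{Brownian}. On a singular space, $Z$ is constructed from its semigroup, and Eq.~\eqref{eq:goal} becomes a question. Barlow, Pitman and Yor \cite{BPY} asked it for Walsh's Brownian motion on half-lines glued at a point. Tsirelson \cite{Tsi} proved that with three half-lines the answer is negative.

We consider the question on $\RCD(K,N)$ spaces, the metric measure spaces with Ricci curvature at least $K$, dimension at most $N$ and a linear heat flow. They include Ricci limit spaces and finite-dimensional Alexandrov spaces. Their singular set can be dense, and Brownian motion can hit it. To our knowledge, Eq.~\eqref{eq:goal} was open even for these two subclasses.

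Here we prove Eq.~\eqref{eq:goal} on every $\RCD(K,N)$ space. We start from the idea that Kawasaki-Borruat, Grotehans, Vandergheynst and Gosztolai \cite{IMD} use to simulate diffusions on point clouds. If the generator $L$ and the carr\'e-du-champ (CDC) $\Gamma$ are known on the components of a map $F$ into $\R^n$, then one can write the ambient equation
\begin{equation}\label{eq:ambient}
\dd F(Z_t)=LF(Z_t)\,\dd t+\Gamma_F^{1/2}(Z_t)\,\dd W_t,\qquad \Gamma_F:=\bigl(\Gamma(f_a,f_b)\bigr)_{a,b\le n},
\end{equation}
without a connection or an exponential map. Both coefficients make sense on an $\RCD$ space, and both are Sobolev functions. Our contributions are the following.
\begin{itemize}
\item \textbf{Strong solutions in ambient coordinates.} Eq.~\eqref{eq:ambient} has pathwise uniqueness for as long as the rank of $\Gamma_F$ equals the essential dimension (Theorem~\ref{thm:unique}).
\item \textbf{A generating noise.} From every starting point, singular or not, Eq.~\eqref{eq:goal} holds for some Brownian motion $W$ in $\R^d$. A generic choice of driving noise has this property (Theorem~\ref{thm:main}).
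\item \textbf{No triple points.} The harmonic measures of three disjoint bounded domains in an $\RCD(K,N)$ space have no common part (Corollary~\ref{cor:triple}).
\end{itemize}
In particular, every property of the Brownian filtration that is invariant under isomorphism holds on these spaces.

\section{Related Works}

\paragraph{Ambient equations.} For a smooth embedded manifold, Eq.~\eqref{eq:ambient} is classical \cite{Hsu}. Its coefficients are estimated from samples in \cite{IMD}, where the manifold is smooth and the object of study is the law of the process. In $\R^n$, uniqueness for Sobolev coefficients follows from the maximal function method of Crippa and De Lellis \cite{CDL}; see \cite{CJ} for SDEs. That method applies here once $F$ is known to have a Lipschitz local inverse along the whole trajectory.

\paragraph{Stochastic analysis on $\RCD$ spaces.} Flows of Sobolev vector fields are well posed on these spaces \cite{AT}, and so are martingale problems \cite{Tre}. Radial processes are treated in \cite{KK}, and a programme for stochastic parallel transport and Malliavin calculus is announced in \cite{Mis}. The closest result to ours concerns martingale representation: Hino's theorem \cite{Hino} and the constancy of the dimension \cite{BS} show that the martingale dimension is $d$. A representation property of this kind does not imply Eq.~\eqref{eq:goal} \cite{DFST,Tsi}.

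\paragraph{Charts and couplings.} An $\RCD(K,N)$ space is covered, up to a null set, by Borel bi-Lipschitz charts \cite{MN,BPS}. In the noncollapsed case, open charts at regular points are given in the preprint \cite{OAI}. Neither result describes the process at the singular set. Our blow-up lemma is a variant of the splitting-map arguments of \cite{BPS}. We make it hold along trajectories by using Kinnunen's observation that maximal functions of Sobolev functions are Sobolev \cite{Kin}. Contractive couplings on singular spaces are due to von Renesse \cite{vR} and Sturm \cite{Stu}, and we follow Sturm's construction by iterated optimal transport.

\paragraph{Brownian filtrations.} Eq.~\eqref{eq:goal} holds for reflected Brownian motion in convex domains \cite{Tan}. The use of self-couplings to study filtrations goes back to Vershik and Tsirelson; see \cite{BEKSY,ES}. \'Emery \cite{Eme} gave a coupling criterion for filtrations that are already Brownian after every positive time, so that the only difficulty is at time zero. In our setting the difficulty may recur on an uncountable random set of times. Lemma~\ref{lem:rotate} adapts \'Emery's approximation of couplings by mutually adapted Brownian motions. The downward induction in Appendix~\ref{app:main} is modelled on the discrete-time theory in \cite{ES}.

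\section{Background on diffusion processes on $\RCD$ spaces}

Throughout, $(\M,\rho,\mm)$ is an $\RCD(K,N)$ space with $K\in\R$ and $N<\infty$, with full support and more than one point. Balls are written $\ball(x,r)$. For matrices, $|\cdot|$ is the Hilbert--Schmidt norm.

\subsection{Calculus on $\RCD$ spaces}

Let $H^1$ be the Sobolev space, and put $L=\frac12\Delta$, $P_t=e^{tL}$ and $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$. We use the following known facts.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R:heat} \emph{Heat kernel} \cite{AGS,JLZ}. The form $\mathcal E(u,v)=\frac12\int\Gamma(u,v)\,\dd\mm$ on $H^1$ is a regular, strongly local, conservative Dirichlet form. For $t>0$, each measure $P_t(x,\cdot)$ has a bounded density, and $P_t$ maps bounded Borel functions to continuous functions. For $w\ge0$ and $r\le1$, the mean of $w$ on $\ball(x,r)$ is at most $CP_{r^2}w(x)$.

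\item\label{R:grad} \emph{Gradient bounds.} For $u\in H^1$ and $t\le1$, we have $|\nabla P_tu|\le CP_t|\nabla u|$ a.e.\ \cite{Sav}. By local doubling and the Poincar\'e inequality \cite{Raj,HK}, each Borel version of $u$ admits a Borel function $g:\M\to[0,\infty]$ in $L^2(\mm)$ with
\[
|u(x)-u(y)|\le\rho(x,y)\bigl(g(x)+g(y)\bigr)\qquad\text{if }0<\rho(x,y)\le1 .
\]

\item\label{R:wass} \emph{Wasserstein control} \cite{EKS}. For $x,y\in\M$ and $s,t\in[0,1]$,
\[
\mathcal W_2^2\bigl(P_s(x,\cdot),P_t(y,\cdot)\bigr)\le e^{C(s+t)}\rho^2(x,y)+C(\sqrt t-\sqrt s)^2 .
\]

\item\label{R:test} \emph{Test functions} \cite{Sav}. Let $\T$ be the set of bounded Lipschitz $f\in D(L)$ with $Lf\in H^1\cap L^\infty$. It is an algebra, is stable under $P_t$, is dense in $H^1$, and generates the Borel $\sigma$-field. For $f,g\in\T$,
\[
\Gamma(f,g)=L(fg)-fLg-gLf\in H^1\cap L^\infty .
\]

\item\label{R:dim} \emph{Essential dimension} \cite{BS,GP}. There is an integer $d\in[1,N]$ such that the tangent cone is $\R^d$, and the tangent module has dimension $d$, almost everywhere. Thus $\operatorname{rank}\Gamma_F\le d$ a.e.\ for all $F\in\T^n$, and countably many sets $\{\det\Gamma_F>0\}$ with $F\in\T^d$ cover $\M$ up to a null set.

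\item\label{R:blow} \emph{Blow-ups.} Let $x_k\in\M$ and $s_k\to0$. A subsequence of $(\M,\rho/s_k,\mm/\mm(\ball(x_k,s_k)),x_k)$ converges in the pointed measured Gromov--Hausdorff sense to an $\RCD(0,N)$ space \cite{GMS}, of essential dimension at most $d$ \cite[Theorem 1.5]{Kit}. Let $f_k$ be equi-Lipschitz functions on the rescaled spaces, with $f_k(x_k)=0$ and $\|\Delta f_k\|_\infty\to0$. A subsequence converges locally uniformly to a harmonic function $f$, and $|\nabla f_k|\to|\nabla f|$ strongly in $L^2_{\rm loc}$ \cite{AH}. Finally, an $\RCD(0,N)$ space that carries $d$ harmonic functions with a.e.\ orthonormal gradients is the product of $\R^d$ with a point or with an $\RCD(0,N-d)$ space \cite{Gig,ABS}.
\end{enumerate}

We use the potential theory of Dirichlet forms as in \cite{FOT}; ``q.e.'' means outside a set of zero capacity. We always take Borel, quasi-continuous, positive semidefinite versions of $\Gamma_F$. By \ref{R:dim}, we can fix disjoint bounded Borel sets $D_1,D_2,\dots$ that cover $\M$ up to a null set, and maps $F^j\in\T^d$, such that
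\begin{equation}\label{eq:charts}
\Gamma_j:=\Gamma_{F^j}\quad\text{satisfies}\quad\inf_{D_j}\det\Gamma_j>0 .
\end{equation}
We write $j(z)=j$ for $z\in D_j$, and $j(z)=0$ on the remaining null set.

\subsection{Driving noises from the generator}

Let $\PP_\mu$ be the law of the diffusion $Z$ with semigroup $P_t$ and initial law $\mu$, and let $\F=(\F_t)$ be its completed natural filtration. All $\sigma$-fields are understood up to null sets. Given any filtration $\G$, a continuous adapted process $Z$ is a \emph{$\G$-Brownian motion on $\M$} if $\E[f(Z_{s+t})\mid\G_s]=P_tf(Z_s)$ for all bounded Borel $f$. In that case, for $f,g\in\T$,
\[
M^f_t:=f(Z_t)-f(Z_0)-\int_0^tLf(Z_s)\,\dd s
\]
is a continuous martingale, and $\dd\langle M^f,M^g\rangle_t=\Gamma(f,g)(Z_t)\,\dd t$. Inverting Eq.~\eqref{eq:ambient} on each $D_j$ gives a reference noise,
\[
B_t:=\sum_j\int_0^t\one_{D_j}(Z_s)\,\Gamma_j^{-1/2}(Z_s)\,\dd M^{F^j}_s .
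\]
The next statement is standard in substance, and we prove it in Appendix~\ref{app:prelim}.

\begin{proposition}\label{prop:noise}
For every initial law, $B$ is an $\F$-Brownian motion in $\R^d$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item For each $j$ there is a Borel map $O^j:\M\to\mathrm O(d)$, equal to $I$ on $D_j$, such that $B^j:=\int O^j(Z)\,\dd B$ satisfies $\dd M^{F^j}=\Gamma_j^{1/2}(Z)\,\dd B^j$ on $\{\det\Gamma_j(Z)>0\}$.
\item Every $\xi\in L^2(\F_T)$ is the sum of $\E[\xi\mid Z_0]$ and a stochastic integral against $B$.
\end{enumerate}
\end{proposition}

We take versions of $B$ and $B^j$ that are the same additive functionals of the path for all initial laws \cite{CJPS}. We call $\mu$ \emph{admissible} if $\mu P_t$ has a bounded density for every $t>0$. Dirac masses are admissible, and so is $\mu P_s$ whenever $\mu$ is. Let $\OO(\mu,T)$ be the set of $\F$-predictable $\mathrm O(d)$-valued processes on $[0,T]$. It is complete for the metric of $L^2(\dd t\otimes\PP_\mu)$. Each $O\in\OO(\mu,T)$ defines an $\F$-Brownian motion
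\[
W^O_t:=\int_0^tO_s\,\dd B_s,\qquad t\le T .
\]
Our task is to choose $O$ so that $Z$ can be recovered from $Z_0$ and $W^O$.

\section{Strong solutions of the ambient equation}

For $F\in\T^n$ with $n\ge d$, let $\lambda_F(z)$ be the $d$-th largest eigenvalue of $\Gamma_F(z)$. The rank first drops at the time
\[
\zeta_F(Z):=\inf\{t\ge0:\lambda_F(Z_t)=0\}.
\]

\begin{theorem}\label{thm:unique}
Let $Z,Z'$ be $\G$-Brownian motions on $\M$, where $Z_0=Z_0'$ has a bounded density. Let $W$ be a $\G$-Brownian motion in $\R^n$. If $Z$ and $Z'$ both satisfy Eq.~\eqref{eq:ambient} with the noise $W$ up to the time $\zeta:=\zeta_F(Z)\wedge\zeta_F(Z')$, then almost surely $Z=Z'$ up to $\zeta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

\begin{remark}
The map $F$ need not be injective. The stopping time cannot be omitted: on the circle with $F=\cos$, replacing $Z$ by $-Z$ after $\zeta_F(Z)$ gives a second solution.
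\end{remark}

We will use Theorem~\ref{thm:unique} in the following form. A step of length $h$ that starts in $D_j$ is an exact function of its noise, except on an event of probability $o(h)$.

\begin{proposition}\label{prop:step}
For each $h>0$ there is a Borel map $\Phi_h:\M\times C([0,h],\R^d)\to C([0,h],\M)$ such that, for every $j$, the failure probability
\[
q_h(z):=\PP_z\bigl(Z|_{[0,h]}\ne\Phi_h(z,B^j|_{[0,h]})\bigr),\qquad z\in D_j,
\]
satisfies $\int_{D_j}q_h\,\dd\mm=o(h)$ as $h\to0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\section{Construction of a generating noise}

Proposition~\ref{prop:step} says nothing about the null set on which every $\Gamma_j$ degenerates, and in Tsirelson's example the whole obstruction sits at a single point. We cross this set without describing it, by letting a second process follow $Z$.

When the second process starts a step in $D_1\cup\dots\cup D_J$, we couple it to $Z$ by optimal transport. The step is then almost always a function of its noise. Otherwise, we let it move \emph{independently} of $Z$. Such a step can be sampled from independent noise, so there is no equation to solve. By \ref{R:wass}, independent motion increases the mean squared distance only in proportion to its duration, and the total duration is small when $J$ is large. This leads to approximate generators.

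\begin{proposition}\label{prop:approx}
Let $\mu$ be admissible and $T>0$. There is a sequence $O^{(k)}\in\OO(\mu,T)$ such that $\E[\xi\mid Z_0,W^{O^{(k)}}]\to\xi$ in $L^2$ for every $\xi\in L^2(\F_T)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

The noises $W^{O^{(k)}}$ need not converge. However, Proposition~\ref{prop:step} shows that a given noise needs to be repaired only during a small fraction of the time. Approximate generators are therefore dense, which gives our main result.

\begin{theorem}\label{thm:main}
Let $(\M,\rho,\mm)$ be an $\RCD(K,N)$ space with $N<\infty$ and essential dimension $d$.
\begin{enumerate}[label=(\alph*)]
\item For every $x\in\M$ there is, under $\PP_x$, a Brownian motion $W$ in $\R^d$ with $\F_t=\sigma(W_s:s\le t)$ for all $t\ge0$.
\item For every admissible $\mu$ and $T>0$, the set of $O\in\OO(\mu,T)$ with $\F_T=\sigma(Z_0,W^O)$ is a dense $G_\delta$ set.
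\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\section{Applications}

\subsection{It\^o maps}

Theorem~\ref{thm:main} provides a map from $C([0,\infty),\R^d)$ to $C([0,\infty),\M)$ that carries Wiener measure to $\PP_x$. It is invertible up to null sets, and both it and its inverse are non-anticipating. For every $F\in\T^n$ and for all times,
\[
\dd F(Z_t)=LF(Z_t)\,\dd t+\Sigma_t\,\dd W_t,\qquad\Sigma_t\Sigma_t^\top=\Gamma_F(Z_t),
\]
where $Z$ and $\Sigma$ are adapted to $W$. This applies to all Ricci limit spaces, collapsed or not, and to all finite-dimensional Alexandrov spaces with curvature bounded below \cite{Pet}.

\paragraph{The role of curvature.} On three half-lines glued at a point, the analogue of Proposition~\ref{prop:step} is obvious, but \ref{R:wass} fails. Indeed, if $Z$ starts at the junction and $y$ is at distance one from it, then $\E\rho^2(Z_t,y)=1+\frac23\sqrt{2t/\pi}+t$. This space is $\mathrm{CAT}(0)$ and has Gaussian heat kernel bounds. By \cite{Tsi}, neither property can replace the lower Ricci bound.

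\subsection{Harmonic measure}

Tsirelson \cite{Tsi} used filtrations to settle a conjecture of Bishop on triple points of harmonic measure in $\R^n$. An analytic proof was found later by Tolsa and Volberg \cite{TV}. With Theorem~\ref{thm:main}, Tsirelson's argument extends to our setting.

\begin{corollary}\label{cor:triple}
Let $U_1,U_2,U_3\subset\M$ be disjoint, bounded, connected open sets, and let $x_i\in U_i$. Let $\omega_i$ be the law under $\PP_{x_i}$ of the point at which $Z$ first leaves $U_i$. Then $\omega_1\wedge\omega_2\wedge\omega_3=0$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:triple}.
\end{proof}

\section{Discussion}

We have shown that the filtration of Brownian motion on an $\RCD(K,N)$ space depends, up to isomorphism, only on the essential dimension. The ambient equation determines the process wherever the CDC has full rank, and Wasserstein control handles the rest of the space.

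The square root $\Sigma_t$ that we obtain may depend on the whole past. Theorem~\ref{thm:unique} shows that no memory is needed before the rank drops. We expect that the same is true for all times, but we have not proved it.

\begin{conjecture}
There is a Borel map $O:\M\to\mathrm O(d)$ such that, for $\mm$-a.e.\ $x$, the noise $\int O(Z)\,\dd B$ generates $\F$ under $\PP_x$.
\end{conjecture}

\paragraph{Removing the dimension bound.} We use $N<\infty$ both for the local inverse of $F$ and for the cost of independent motion. The argument therefore does not cover $\RCD(K,\infty)$ spaces.

\paragraph{Regularity of the It\^o map.} Our map is measurable and comes from a category argument. We do not claim that it is Malliavin differentiable, or that it agrees with rolling when $\M$ is smooth.

\appendix

\section{Some Probabilistic Preliminaries}\label{app:prelim}

\subsection{Proof of Proposition~\ref{prop:noise}}

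The process spends no time in $\mm$-null sets. Hence $\langle B\rangle_t=tI$, and $B$ is a Brownian motion by L\'evy's theorem.

For $f\in\T$, define the row vector $v_f:=\Gamma(f,F^j)\Gamma_j^{-1/2}$ on $D_j$. The Gram matrix of $(F^j,f)$ has rank $d$ a.e.\ on $D_j$, so its Schur complement $\Gamma(f,f)-|v_f|^2$ vanishes. This complement is the bracket density of $M^f-\int v_f(Z)\,\dd B$. Therefore $\dd M^f=v_f(Z)\,\dd B$.

Let $S_j$ be the matrix whose rows are the vectors $v_f$ of the components of $F^j$. Then $S_jS_j^\top=\Gamma_j$ a.e., and $S_j=\Gamma_j^{1/2}$ on $D_j$. For (a), take $O^j:=\Gamma_j^{-1/2}S_j$ where this matrix is defined and orthogonal, and $O^j:=I$ elsewhere.

For (b), let $f\in\T$, take a partition $(s_i)$ of $[s,t]$, and put $f_i:=P_{t-s_i}f\in\T$. The variables
\[
f_{i+1}(Z_{s_{i+1}})-f_i(Z_{s_i})-\bigl(M^{f_{i+1}}_{s_{i+1}}-M^{f_{i+1}}_{s_i}\bigr)
\]
are martingale differences bounded by $2\|Lf\|_\infty(s_{i+1}-s_i)$. Their sum tends to zero in $L^2$ with the mesh. Hence $f(Z_t)-P_{t-s}f(Z_s)$ is a stochastic integral against $B$ over $[s,t]$. By induction, (b) holds for finite products of such variables $f(Z_t)$. Together with the constants, these products are total in $L^2(\F_T)$, by \ref{R:test} and the monotone class theorem. \qed

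\subsection{Weak convergence with a fixed marginal}

The following lemma is well known; see for instance \cite{BEKSY}.

\begin{lemma}\label{lem:fixed}
Let $(\xi_k,\xi_k')\to(\xi,\xi')$ in law in a product of Polish spaces, and suppose that all $\xi_k$ have the same law. Then $(\varphi(\xi_k),\xi_k')\to(\varphi(\xi),\xi')$ in law for every Borel map $\varphi$ into a Polish space.
\end{lemma}
\begin{proof}
It suffices to test against products $g(\varphi(\cdot))g'(\cdot)$ with $g,g'$ bounded and continuous. Approximate $g\circ\varphi$ by a bounded continuous function in $L^1$ of the common law.
\end{proof}

\section{Proofs of Theorem~\ref{thm:unique} and Proposition~\ref{prop:step}}

\paragraph{Proof Outline.} The map $F$ separates $x$ from nearby points at a linear rate whenever a maximal function of its CDC is small at $x$. This maximal function is quasi-continuous, so it stays small along the trajectory for a while. Gr\"onwall's argument can then be run in ambient coordinates.

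\subsection{Inverting the coordinates}

\begin{lemma}\label{lem:inverse}
Let $\hat F\in\T^d$ and $c>0$. There is $\delta=\delta(\hat F,c)\in(0,1)$ with the following property. Let $G\ge cI$ be a symmetric matrix, let $r\in(0,1]$, and suppose that
\[
\sup_{0<t\le r^2}P_t\bigl|\Gamma_{\hat F}-G\bigr|(x)\le\delta .
\]
Then $|\hat F(x)-\hat F(y)|\ge\delta\rho(x,y)$ whenever $\rho(x,y)\le\delta r$.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $G_k,r_k,x_k,y_k$ with $\delta_k\to0$. Put $s_k:=\rho(x_k,y_k)\in(0,\delta_kr_k]$. Since $\Gamma_{\hat F}$ is bounded, we may assume that $G_k\to G\ge cI$. By \ref{R:heat}, for each fixed $R$ the mean of $|\Gamma_{\hat F}-G|$ on $\ball(x_k,Rs_k)$ tends to zero.

On the spaces rescaled by $s_k$, the maps $(\hat F-\hat F(x_k))/s_k$ are equi-Lipschitz, and their Laplacians $s_k\Delta\hat F$ tend to zero uniformly. Apply \ref{R:blow} to their components and to the sums of two components. We obtain an $\RCD(0,N)$ space and a Lipschitz harmonic map $F_\infty$ on it, with $\Gamma_{F_\infty}=G$. The limits of $x_k$ and $y_k$ are two points at distance one with the same image under $F_\infty$.

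The components of $G^{-1/2}F_\infty$ have orthonormal gradients, so the limit space splits off $\R^d$. A second factor with more than one point would make the essential dimension larger than $d$. The limit is therefore $\R^d$. By Liouville's theorem $F_\infty$ is affine, and it is injective because $G$ is invertible. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:max}
Let $w\in H^1\cap L^\infty$ be quasi-continuous, and put $u_r:=\sup_{0<t\le r^2}P_tw$ for $r\le1$. Then $u_r$ is quasi-continuous, and $u_r\downarrow w$ q.e.\ as $r\downarrow0$.
\end{lemma}
\begin{proof}
We use one observation twice. If quasi-continuous functions are bounded in $H^1$ and converge at every point, then the limit is quasi-continuous and obeys the same $H^1$ bound. Indeed, Ces\`aro means of a subsequence converge in $H^1$. A further subsequence then converges q.e.\ to a quasi-continuous function \cite[Theorem 2.1.4]{FOT}.

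The maximal operator $P^*v:=\sup_{0<t\le1}P_t|v|$ is bounded on $L^2$, and $P_tw\to w$ a.e.\ as $t\to0$ \cite{Ste}. Since $P_tw(x)$ is continuous in $t>0$, the function $u_r$ is the increasing limit of maxima $v_k$ of finitely many of the continuous functions $P_tw$. We have $|v_k|\le P^*w$. By locality and \ref{R:grad}, we also have $|\nabla v_k|\le CP^*|\nabla w|$. Hence $u_r$ is quasi-continuous and bounded in $H^1$, uniformly in $r$.

The decreasing limit of $u_r$ as $r\downarrow0$ is therefore quasi-continuous as well. It equals $w$ a.e., and hence q.e.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

For $\ell\in\mathbb N$, consider the closed sets
\[
E_\ell:=\bigl\{x:\ \rho(x,y)\le\ell\,|F(x)-F(y)|\text{ for all }y\text{ with }\rho(x,y)<1/\ell\bigr\},
\]
which increase with $\ell$. We claim that almost surely, for every $T<\zeta_F(Z)$, there is $\ell$ such that
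\begin{equation}\label{eq:along}
Z_t\in E_\ell\quad\text{and}\quad\lambda_F(Z_t)\ge1/\ell\qquad\text{for all }t\le T .
\end{equation}

Let $\hat F$ range over the $d$-tuples of components of $F$, let $G$ range over the rational symmetric matrices, and let $r\le1$ be a positive rational. The function $w=|\Gamma_{\hat F}-G|-|G|$ belongs to $H^1\cap L^\infty$. By Lemma~\ref{lem:max}, the countably many functions
\[
u_{\hat F,G,r}:=\sup_{0<t\le r^2}P_t|\Gamma_{\hat F}-G|
\]
are quasi-continuous, and they decrease q.e.\ to $|\Gamma_{\hat F}-G|$ as $r\downarrow0$. The initial law is absolutely continuous. Thus, almost surely, these functions and $\Gamma_F$ are continuous along the path, and the path never meets the exceptional sets \cite[Section 4.2]{FOT}.

Fix such a path and a time $t<\zeta_F(Z)$. Some $d\times d$ principal submatrix $\Gamma_{\hat F}(Z_t)$ is at least $2cI$ for a rational $c>0$. Let $\delta=\delta(\hat F,c)$. Choose a rational $G\ge cI$ with $|\Gamma_{\hat F}(Z_t)-G|<\delta$, and then choose $r$ with $u_{\hat F,G,r}(Z_t)<\delta$. The last inequality persists for times near $t$. At those times Lemma~\ref{lem:inverse} places the path in $E_\ell$ for all $\ell\ge1/(\delta r)$. Compactness of $[0,T]$ and continuity of $\lambda_F(Z)$ now give Eq.~\eqref{eq:along}.

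Define the stopping times
\begin{align*}
\tau_\ell&:=\zeta\wedge\inf\{t:Z_t\notin E_\ell\text{ or }\lambda_F(Z_t)<1/\ell\},\\
\sigma_\ell&:=\tau_\ell\wedge\inf\{t:\rho(Z_t,Z_t')\ge1/(2\ell)\}.
\end{align*}
By Eq.~\eqref{eq:along}, $\tau_\ell\uparrow\zeta$. For a.e.\ $t<\sigma_\ell$, both $\Gamma_F(Z_t)$ and $\Gamma_F(Z_t')$ have rank at most $d$, and we have
\[
|\Gamma_F^{1/2}(Z_t)-\Gamma_F^{1/2}(Z_t')|\le C_\ell\,|\Gamma_F(Z_t)-\Gamma_F(Z_t')| .
\]
To see this, suppose first that the two matrices are within $1/(2\ell)$ of each other. Then both spectra lie in $\{0\}\cup[1/(2\ell),\infty)$. The square root is Lipschitz on this set, and the Lipschitz bound passes to symmetric matrices in the Hilbert--Schmidt norm. If the matrices are further apart, the inequality follows from the boundedness of $\Gamma_F$.

The entries of $LF$ and $\Gamma_F$ belong to $H^1$. Put $Y:=F(Z)-F(Z')$. By \ref{R:grad} and the definition of $E_\ell$, there is $g\in L^2(\mm)$, depending on $\ell$, such that for a.e.\ $t<\sigma_\ell$,
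\[
|LF(Z_t)-LF(Z_t')|+|\Gamma_F^{1/2}(Z_t)-\Gamma_F^{1/2}(Z_t')|\le a_t|Y_t|,\qquad a_t:=g(Z_t)+g(Z_t').
\]
The laws of $Z_t$ and $Z_t'$ have uniformly bounded densities, so $\E\int_0^Ta_t^2\,\dd t<\infty$ for all $T$. By It\^o's formula, the process
\[
\exp\Bigl(-\int_0^{t\wedge\sigma_\ell}(2a_s+a_s^2)\,\dd s\Bigr)\,|Y_{t\wedge\sigma_\ell}|^2
\]
is a nonnegative local supermartingale that starts at zero. It therefore vanishes. The definition of $E_\ell$ gives $Z=Z'$ before $\sigma_\ell$, and continuity then forces $\sigma_\ell=\tau_\ell$. Letting $\ell\to\infty$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

We first show that, for quasi-continuous $u\in H^1$ and $c>0$,
\begin{equation}\label{eq:osc}
\PP_\mm\Bigl(\sup_{t\le h}|u(Z_t)-u(Z_0)|\ge c\Bigr)=o(h).
\end{equation}
Let $f\in\T$ and $v=u-f$. The Lyons--Zheng decomposition \cite[Theorem 5.7.1]{FOT} writes $v(Z_t)-v(Z_0)$ in terms of a forward and a backward martingale, each with second moment $h\int|\nabla v|^2\dd\mm$ at time $h$. Doob's inequality then gives
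\[
\E_\mm\sup_{t\le h}|v(Z_t)-v(Z_0)|^2\le9h\int|\nabla v|^2\,\dd\mm .
\]
Since $Lf$ and $|\nabla f|$ belong to $L^4$, the Burkholder--Davis--Gundy inequality gives $\E_\mm\sup_{t\le h}|f(Z_t)-f(Z_0)|^4=O(h^2)$. Taking $f$ close to $u$ in $H^1$ proves Eq.~\eqref{eq:osc}. Applied to $u=\det\Gamma_j\in H^1$, and combined with Eq.~\eqref{eq:charts}, it yields
\begin{equation}\label{eq:rankdrop}
\int_{D_j}\PP_z\bigl(\zeta_{F^j}(Z)\le h\bigr)\,\mm(\dd z)=o(h).
\end{equation}

We now follow Yamada and Watanabe \cite{YW}. Assume $\mm(D_j)>0$, give $Z_0$ the normalized law $\mm|_{D_j}$, and work on $[0,h]$. Let $\kappa(z,w;\cdot)$ be the conditional law of $Z$ given $(Z_0,B^j)=(z,w)$. Draw $Z'$ from $\kappa(Z_0,B^j;\cdot)$, conditionally independently of $Z$.

The increments of $B^j$ after time $t$ are independent of $\F_t$. So the restriction of $\kappa(z,w;\cdot)$ to paths on $[0,t]$ depends only on $z$ and $w|_{[0,t]}$. It follows that $Z$, $Z'$ and $B^j$ are Brownian motions in the joint filtration. By Proposition~\ref{prop:noise}(a) and Theorem~\ref{thm:unique},
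\[
\PP(Z\ne Z')\le2\,\PP\bigl(\zeta_{F^j}(Z)\le h\bigr).
\]
For $z\in D_j$, let $\Phi_h(z,w)$ be the atom of $\kappa(z,w;\cdot)$ of mass larger than $1/2$ if there is one, and the constant path otherwise. The $\kappa\otimes\kappa$ measure of the diagonal is at most the largest mass of an atom. Hence $1-\kappa(\{\Phi_h\})\le2\,\kappa\otimes\kappa(Z\ne Z')$. Thus $\int_{D_j}q_h\,\dd\mm$ is at most four times the left side of Eq.~\eqref{eq:rankdrop}. \qed

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

\paragraph{Proof Outline.} We call $(Z,W)$ a \emph{joint realization} on $[0,T]$ if $Z$ is a Brownian motion on $\M$ with initial law $\mu$, and $W$ is a Brownian motion in $\R^d$, in a common filtration. We first build a joint realization in which $Z$ is close to a function of $(Z_0,W)$. We then show that every joint realization is a limit in law of pairs $(Z,W^O)$.

\subsection{Setup}

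We use step sizes $h\le1$ of the form $T2^{-k}$. We write $t_i:=ih$ and $\Delta_iW:=(W_{t_i+s}-W_{t_i})_{s\le h}$. Given $\eta>0$ and $J\in\mathbb N$, put
\[
R_i:=D_1\cup\dots\cup D_J\quad\text{if }t_i\ge\eta,\qquad R_i:=\emptyset\quad\text{if }t_i<\eta .
\]
Sums over $i$ run over $0\le i<T/h$.

\begin{lemma}\label{lem:grid}
Let $\mu$ be admissible and $\beta>0$. There are $\eta$ and $J$ such that, under $\PP_\mu$ and for all small $h$,
\begin{gather}
h\sum_i\PP(Z_{t_i}\notin R_i)\le\beta,\label{eq:g1}\\
\sum_i\E\bigl[q_h(Z_{t_i});\,Z_{t_i}\in R_i\bigr]\le\beta,\label{eq:g2}\\
\sum_i\int_{t_i}^{t_{i+1}}\PP\bigl(Z_{t_i}\in R_i,\ j(Z_t)\ne j(Z_{t_i})\bigr)\,\dd t\le\beta.\label{eq:g3}
\end{gather}
\end{lemma}
\begin{proof}
Take $\eta=\beta/3$. By dominated convergence, choose $J$ with $\int_0^T\PP(Z_t\notin D_1\cup\dots\cup D_J)\,\dd t\le\beta/3$. The integrand is continuous for $t>0$, so convergence of Riemann sums gives Eq.~\eqref{eq:g1}.

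For $t\ge\eta$, the law of $Z_t$ is at most $C_\eta\mm$. The left sides of Eqs.~\eqref{eq:g2} and \eqref{eq:g3} are therefore bounded by
\[
\frac{C_\eta T}{h}\sum_{j\le J}\int_{D_j}q_h\,\dd\mm\qquad\text{and}\qquad C_\eta T\sum_{j\le J}\sup_{s\le h}\int_{D_j}(1-P_s\one_{D_j})\,\dd\mm .
\]
The first tends to zero by Proposition~\ref{prop:step}, and the second by strong continuity of $P_s$ in $L^2$.
\end{proof}

\subsection{Following the process with a function of the noise}

\begin{lemma}\label{lem:shadow}
Let $\varepsilon>0$. For all small $h$, there are a joint realization $(Z,W)$ and Borel maps $y_i$ such that
\begin{equation}\label{eq:shadow}
\E\bigl[1\wedge\rho\bigl(Z_{t_i},y_i(Z_0,W)\bigr)\bigr]\le\varepsilon,\qquad0\le i\le T/h .
\end{equation}
\end{lemma}
\begin{proof}
Take $\eta$, $J$ and $h$ from Lemma~\ref{lem:grid}, with $\beta$ to be chosen. Fix a Borel map $\Theta$ such that $\Theta(z,\cdot)$ carries Wiener measure on $[0,h]$ to $P_h(z,\cdot)$. Define $y_0:=Z_0$ and
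\[
y_{i+1}:=\begin{cases}\Phi_h(y_i,\Delta_iW)(h)&\text{if }y_i\in R_i,\\ \Theta(y_i,\Delta_iW)&\text{if }y_i\notin R_i.\end{cases}
\]

\emph{A discrete coupling.} Fix $p\in\mathbb N$. We construct $Z$, $W$ and an auxiliary chain $(X_i)$ step by step, starting from $X_0=Z_0\sim\mu$.
\begin{itemize}
\item If $X_i\notin R_i$, run $Z$ on $[t_i,t_{i+1}]$, draw $\Delta_iW$ independently, and set $X_{i+1}:=\Theta(X_i,\Delta_iW)$.
\item If $X_i\in R_i$, start a second path $Z'$ at $X_i$, and cut the step into $2^p$ equal substeps. On each substep, draw the endpoints of $Z$ and $Z'$ from an optimal coupling of the two heat kernel measures. This coupling can be chosen measurably \cite[Corollary 5.22]{Vil}. Fill in both paths with conditionally independent Brownian bridges. Let $X_{i+1}$ be the final point of $Z'$, and let $\Delta_iW$ be the functional $B^{j(X_i)}$ of the path $Z'$.
\end{itemize}
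Let $s$ be a multiple of $h2^{-p}$, and condition on everything constructed up to time $s$. Then the future of $Z$ has law $\PP_{Z_s}$. The future increments of $W$ have the Wiener law, because $B^j$ is additive and is a Brownian motion from every starting point. Moreover, $X_i$ has the same law as $Z_{t_i}$.

\emph{The error.} Put $\rho_i:=\rho(Z_{t_i},X_i)$. If $X_i\in R_i$, then \ref{R:wass} with $s=t$, applied on each substep, bounds the conditional mean of $\rho_{i+1}^2$ by $e^{2Ch}\rho_i^2$. With $s=0$, the same estimate reads
\[
\int\rho^2(x,z)\,P_h(y,\dd z)\le e^{Ch}\rho^2(x,y)+Ch .
\]
If $X_i\notin R_i$, we apply this once for each of the two independent moves, and obtain the bound $e^{2Ch}\rho_i^2+C'h$. Therefore
\[
\E\rho_{i+1}^2\le e^{2Ch}\,\E\rho_i^2+C'h\,\PP(X_i\notin R_i).
\]
Since $\rho_0=0$, Eq.~\eqref{eq:g1} gives $\E\rho_i^2\le C'e^{2CT}\beta$ for all $i$.

The chains $(X_i)$ and $(y_i)$ agree until the first step with $X_i\in R_i$ and $Z'\ne\Phi_h(X_i,\Delta_iW)$. By Eq.~\eqref{eq:g2}, such a step occurs with probability at most $\beta$. The left side of Eq.~\eqref{eq:shadow} is thus at most $(C'e^{2CT}\beta)^{1/2}+\beta$. We choose $\beta$ so that this is at most $\varepsilon$. The bound is uniform in $p$.

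\emph{The limit.} The laws of $Z$ and of $(Z_0,W)$ do not depend on $p$, and neither do the maps $y_i$. Hence $(Z,W)$ converges in law along a subsequence as $p\to\infty$, and Lemma~\ref{lem:fixed} preserves Eq.~\eqref{eq:shadow}.

The two conditional laws identified above can be tested against bounded continuous functions, since $P_t$ preserves continuity. They therefore persist in the limit at every dyadic multiple $s$ of $T$, for the natural filtration of $(Z,W)$. Approximating $s$ from above extends them to all times and to the right-continuous filtration. The limit is a joint realization.
\end{proof}

\subsection{Realizing a coupling by rotations}

\begin{lemma}\label{lem:rotate}
Every joint realization $(Z,W)$ is a limit in law of pairs $(Z,W^O)$ with $O\in\OO(\mu,T)$.
\end{lemma}
\begin{proof}
\emph{Reduction to simple correlations.} Let $\G$ be the common filtration, and write $\dd\langle W,B\rangle_t=c_t\,\dd t$. The matrix $c_t$ has operator norm at most one. After adjoining an independent Brownian motion, we can write
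\begin{equation}\label{eq:decomp}
W=\int c\,\dd B+\int(I-cc^\top)^{1/2}\,\dd V,
\end{equation}
where $V$ is a $\G$-Brownian motion with $\langle V,B\rangle=0$. Approximate $c$ in $L^2$ by simple adapted processes with finitely many values in the unit ball. For each of them, Eq.~\eqref{eq:decomp} defines a $\G$-Brownian motion, and these converge to $W$. We may therefore assume that $c=c_i$ on the intervals $(s_i,s_{i+1}]$ of a finite partition, where $c_i$ is $\G_{s_i}$-measurable and takes finitely many values.

Given $\G_s$, the future of $Z$ and the future increments of $V$ are independent. Indeed, by Proposition~\ref{prop:noise}(b) and It\^o's representation theorem, their conditionally centred functionals are integrals against the orthogonal martingales $B$ and $V$. For a fixed matrix $a$, let $Q_a(z,\cdot)$ be the law of $(Z,aB+(I-aa^\top)^{1/2}V)$ when $Z\sim\PP_z$ and $V$ is independent of $Z$. Then, given $\G_{s_i}$, the path $Z$ and the increment of $W$ on $[s_i,s_{i+1}]$ have law $Q_{c_i}(Z_{s_i},\cdot)$.

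\emph{Constant correlation.} By the singular value decomposition, a matrix $a$ of operator norm at most one is the mean of a random orthogonal matrix. Let $O$ be given by i.i.d.\ copies $O_l$ of this matrix, independent of $Z$, on the dyadic subintervals of generation $k$. Let $b_l$ be the increments of $B$ on these subintervals.

Given $Z$, the vectors $(O_l-a)b_l$ are independent, centred and uniformly small. Almost surely, $\sum b_lb_l^\top$ up to time $t$ tends to $tI$ as $k\to\infty$. So the conditional covariances up to time $t$ sum to $t(I-aa^\top)+o(1)$. By the Lindeberg form of Donsker's theorem, the law $Q^k_a(z,\cdot)$ of $(Z,\int O\,\dd B)$ under $\PP_z$ converges to $Q_a(z,\cdot)$ for every $z$.

\emph{Concatenation.} For now we allow $O$ to use randomness that is independent of $Z$. We show by induction on $i$ that there are such noises $W^k=\int O\,\dd B$ with $(Z,W^k)\to(Z,W)$ in law on $[0,s_i]$. This is trivial for $s_0=0$.

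Assume it for $s_i$, and denote the restricted pairs by $\xi_k$ and $\xi$. Using fresh randomness, we can draw $c_i^k$ from a kernel of $\xi_k$ so that $(\xi_k,c_i^k)\to(\xi,c_i)$ in law. To find the kernel, realize $\xi_k\to\xi$ almost surely by Skorokhod's theorem, attach $c_i$ to $\xi$, and take the conditional law of $c_i$ given $\xi_k$. On $[s_i,s_{i+1}]$, use the preceding construction with $a=c_i^k$.

For bounded continuous $\varphi$ and $\psi$, and each of the finitely many values $a$,
\[
\E\bigl[\varphi(\xi_k)\one_{\{c_i^k=a\}}\,Q_a^k\psi(Z_{s_i})\bigr]\longrightarrow\E\bigl[\varphi(\xi)\one_{\{c_i=a\}}\,Q_a\psi(Z_{s_i})\bigr].
\]
Here the law of $Z_{s_i}$ is fixed. So dominated convergence replaces $Q_a^k$ by $Q_a$, and Lemma~\ref{lem:fixed} then gives the limit. This completes the induction.

\emph{Removing the extra randomness.} Let $O$ depend on $Z$ and on an independent uniform variable. Approximate it in $L^2$ by processes that use finitely many binary digits of that variable, and project them to a nearest orthogonal matrix. We may thus assume that $O=O^{[U]}$, where $U$ is uniform on $\{0,\dots,p-1\}$ and independent of $Z$, and each $O^{[u]}$ belongs to $\OO(\mu,T)$. We may also assume that every $O^{[u]}$ equals $I$ on a short interval $[0,s]$.

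Let $b$ be the first coordinate of $B_s$, and put $U_k:=\lfloor kb\rfloor\bmod p$. Then $O^{[U_k]}\in\OO(\mu,T)$. Since $b$ has a density, the Riemann--Lebesgue lemma for periodic functions gives $\E[\varphi(Z)\one_{\{U_k=u\}}]\to\E[\varphi(Z)]/p$ for every bounded Borel $\varphi$. Each $W^{O^{[u]}}$ is a Borel function of $Z$. Hence $(Z,W^{O^{[U_k]}})$ converges in law to $(Z,W^{O^{[U]}})$.
\end{proof}

\subsection{Conclusion}

The pairs $(Z_0,W^O)$ all have the same law. By Lemmas~\ref{lem:shadow}, \ref{lem:rotate} and \ref{lem:fixed}, for every $\varepsilon>0$ and all small $h$ there is $O\in\OO(\mu,T)$ for which Eq.~\eqref{eq:shadow} holds with $W^O$ in place of $W$ and $2\varepsilon$ in place of $\varepsilon$. Let $\varepsilon$ and $h$ tend to zero. Along the resulting sequence, the conclusion of Proposition~\ref{prop:approx} holds whenever $\xi$ is a bounded continuous function of the positions of $Z$ at finitely many dyadic multiples of $T$. Such variables are dense in $L^2(\F_T)$, and conditional expectations are contractions. \qed

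\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof Outline.} We show that the noises which approximately determine a given random variable form an open dense set. Baire's theorem then gives (b), and concatenation gives (a).

\subsection{Approximate generators are open and dense}

Fix an $\F_T$-measurable $\xi$ with $|\xi|\le1$, and put
\[
e_\xi(O):=\bigl\|\xi-\E[\xi\mid Z_0,W^O]\bigr\|_2^2=\inf_\varphi\|\xi-\varphi(Z_0,W^O)\|_2^2 ,
\]
where $\varphi$ ranges over bounded continuous functions. By Doob's inequality, each term of the infimum is continuous in $O$. Hence $\{e_\xi<\varepsilon\}$ is open for every $\varepsilon>0$.

To prove density, it suffices to approximate a process $O$ that is constant in time on the intervals of a dyadic partition. Such processes are dense, by $L^2$ approximation followed by projection to a nearest orthogonal matrix. Let $\beta>0$, and take $\eta$, $J$ and $h$ from Lemma~\ref{lem:grid}. For small $h$, the process $O$ equals an $\F_{t_i}$-measurable matrix $O_i$ on $(t_i,t_{i+1}]$. Let $Z^{[i]}:=(Z_{t_i+s})_{s\le h}$ and $A_i:=\{Z_{t_i}\in R_i\}$. For $t\in(t_i,t_{i+1}]$, define
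\[
O'_t:=\begin{cases}O_i\,O^{j(Z_{t_i})}(Z_t)&\text{on }A_i,\\[2pt] \tilde O^{\,i}_{t-t_i}(Z^{[i]})&\text{on }A_i^c,\end{cases}
\]
where $\tilde O^{\,i}\in\OO(\mu P_{t_i},h)$ will be chosen below.

Recall that $O^j=I$ on $D_j$. By Eqs.~\eqref{eq:g1} and \eqref{eq:g3}, the set $\{O'\ne O\}$ has $\dd t\otimes\PP$ measure at most $2\beta$, whatever the choice of the $\tilde O^{\,i}$. Therefore
\begin{equation}\label{eq:close}
\|O'-O\|_{L^2}^2\le8d\beta .
\end{equation}

Write $W':=W^{O'}$, and let $V_i$ be the collection of increments $\Delta_lW'$ with $i\le l<T/h$. Put
\[
\mathcal H_i:=\F_{t_i}\vee\sigma(V_i),\qquad\xi_i:=\E[\xi\mid\mathcal H_i].
\]
Since $\Delta_iW'$ is $\F_{t_{i+1}}$-measurable, these $\sigma$-fields increase from $\mathcal H_0=\sigma(Z_0,W')$ to $\mathcal H_{T/h}=\F_T$. Consequently,
\begin{equation}\label{eq:telescope}
e_\xi(O')=\sum_i\|\xi_{i+1}-\xi_i\|_2^2 .
\end{equation}
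The $i$-th term is the squared distance from $\xi_{i+1}$ to $L^2(\mathcal H_i)$. The variable $\xi_{i+1}$ depends only on the choices $\tilde O^{\,l}$ with $l>i$. We can therefore choose the $\tilde O^{\,i}$ in decreasing order of $i$. At stage $i$, write
\[
\xi_{i+1}=\varphi\bigl(Z|_{[0,t_i]},V_{i+1},Z^{[i]}\bigr),\qquad|\varphi|\le1 .
\]
The first two arguments and the event $A_i$ are $\mathcal H_i$-measurable. We approximate $\xi_{i+1}$ separately on $A_i$ and on its complement.

On $A_i$, the increment of $B^{j(Z_{t_i})}$ over the step is $O_i^\top\Delta_iW'$, which is $\mathcal H_i$-measurable. We replace $Z^{[i]}$ by $\Phi_h(Z_{t_i},O_i^\top\Delta_iW')$. The squared error is at most $4\,\E[q_h(Z_{t_i});A_i]$.

For $A_i^c$, we first approximate $\xi_{i+1}$ in $L^2$ by a finite sum $\sum_a\varphi_a(Z|_{[0,t_i]},V_{i+1})\,\psi_a(Z^{[i]})$ with bounded factors. We then apply Proposition~\ref{prop:approx} with initial law $\mu P_{t_i}$ and horizon $h$. It provides $\tilde O^{\,i}$ such that all the $\psi_a(Z^{[i]})$ are as close as we wish to functions of $Z_{t_i}$ and $W^{\tilde O^{\,i}}(Z^{[i]})$. On $A_i^c$, this noise equals $\Delta_iW'$. We can thus make the squared error on $A_i^c$ at most $\beta h/T$.

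Eqs.~\eqref{eq:telescope} and \eqref{eq:g2} now give $e_\xi(O')\le5\beta$. Since $\beta$ is arbitrary, Eq.~\eqref{eq:close} shows that $\{e_\xi<\varepsilon\}$ is dense.

\subsection{Exact generators}

Let $(\xi^{(l)})$ be a sequence of variables bounded by one that is total in $L^2(\F_T)$. We have $\F_T=\sigma(Z_0,W^O)$ if and only if $O\in\bigcap_{l,k}\{e_{\xi^{(l)}}<1/k\}$. Baire's theorem proves (b).

For (a), apply (b) on each interval $[k,k+1]$, with the admissible initial law $\delta_xP_k$, and concatenate the noises. This gives an $\F$-Brownian motion $W$ such that $Z|_{[k,k+1]}$ is a function of $Z_k$ and the increments of $W$ on $[k,k+1]$. By induction, $\F_\infty=\sigma(W)$.

Finally, let $\xi\in L^2(\F_t)$. The increments of $W$ after time $t$ are independent of $\F_t$, so
\[
\xi=\E[\xi\mid W]=\E[\xi\mid W_s,\ s\le t].
\]
Hence $\F_t=\sigma(W_s:s\le t)$. \qed

\section{Proof of Corollary~\ref{cor:triple}}\label{app:triple}

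\paragraph{Proof Outline.} We follow \cite{Tsi}, and use the following theorem on spider martingales \cite{Tsi,BEKSY}. In a Brownian filtration, let $Y^1,Y^2,Y^3$ be continuous nonnegative adapted processes that start at zero. Suppose that at most one of them is nonzero at any time, and that all differences $Y^i-Y^l$ are local martingales. Then all three vanish identically. A common part of the harmonic measures would produce a nonzero triple of this kind.

\paragraph{Potentials.} Fix a closed ball $K_i\subset U_i$ of positive radius. For $z\in U_i$, let $u_i(z)$ be the probability of reaching $K_i$ before leaving $U_i$, and set $u_i=0$ outside $U_i$. This is a quasi-continuous element of $H^1$. It is the Green potential in $U_i$ of the equilibrium measure $\gamma_i$ of $K_i$, which is finite and nonzero \cite[Chapters 2 and 4]{FOT}.

Let $\omega_i^z$ be the exit law of $U_i$ from $z$, and put $\nu_i:=\int\omega_i^z\,\gamma_i(\dd z)$. This measure is carried by $\partial U_i$ and charges no polar set. The Harnack inequality, which follows from doubling and the Poincar\'e inequality, gives $\omega_i\ll\nu_i$ because $U_i$ is connected.

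For $\varphi\in H^1\cap C_c(\M)$, let $\varphi_i^*$ equal $\int\varphi\,\dd\omega_i^z$ at $z\in U_i$, and equal $\varphi$ outside $U_i$. Then $\varphi_i^*$ is $\mathcal E$-orthogonal to $u_i$, so
\[
\mathcal E(u_i,\varphi)=\mathcal E(u_i,\varphi-\varphi_i^*)=\int\varphi\,\dd\gamma_i-\int\varphi\,\dd\nu_i .
\]
Let $\sigma$ be the hitting time of $K_1\cup K_2\cup K_3$, and write $A^\nu$ for the continuous additive functional with Revuz measure $\nu$. By \cite[Section 5.4]{FOT}, for q.e.\ starting point, $u_i(Z)-A^{\nu_i}$ is a continuous local martingale up to $\sigma$.

\paragraph{The spider martingale.} Suppose that $\omega_1\wedge\omega_2\wedge\omega_3\ne0$. Then $\nu:=\nu_1\wedge\nu_2\wedge\nu_3\ne0$. Choose Borel densities $\theta_i=\dd\nu/\dd\nu_i$ with values in $[0,1]$. For $\nu$-a.e.\ $x$, we have $A^\nu_t>0$ for all $t>0$, $\PP_x$-almost surely \cite[Section 5.1]{FOT}. Fix such a point $x\in\bigcap_i\partial U_i$ outside the exceptional sets above. Under $\PP_x$ we have $\sigma>0$ and $u_i(Z_0)=0$.

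Let $g^i_t:=\sup\{s<t:u_i(Z_s)=0\}$, with $g_0^i=0$, and let $Y^i_t:=\theta_i(Z_{g^i_t})\,u_i(Z_t)$, stopped at $\sigma$. The balayage formula \cite[Theorem VI.4.2]{RY} gives
\[
Y^i_t=\int_0^{t\wedge\sigma}\theta_i(Z_{g^i_s})\,\dd u_i(Z_s).
\]
The measure $\dd A^{\nu_i}$ has no atoms and is carried by the zeros of $u_i(Z)$. At all but countably many such zeros, $g^i_s=s$. The finite variation part of $Y^i$ is therefore
\[
\int_0^{t\wedge\sigma}\theta_i(Z_s)\,\dd A_s^{\nu_i}=A^\nu_{t\wedge\sigma},
\]
which does not depend on $i$. Hence the differences $Y^i-Y^l$ are local martingales. At most one $Y^i$ is nonzero at any time, since the sets $U_i$ are disjoint.

By Theorem~\ref{thm:main}(a), the filtration under $\PP_x$ is Brownian. Thus every $Y^i$ vanishes, and so does its finite variation part $A^\nu_{t\wedge\sigma}$. This contradicts the choice of $x$. \qed

\end{document}
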